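# The Hessian at Spurious Minima of Shallow ReLU Models: A Short Proof via Sign Flips

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arjevani and Field determined the Hessian spectrum of a two-layer ReLU student–teacher loss at its global minima and at three families of spurious minima. We give a short, self-contained proof. A single identity shows that reversing the signs of neurons hardly changes the local shape of the loss. The spurious minima then exist by convexity, and their Hessians are close to the Hessian at the global minimum after a change of variables. We use no power series, no formulas for individual Hessian entries and no character theory. As in the original proof, the spurious families are treated for all sufficiently large widths $k$. We also show that the listed eigenvalues are pairwise distinct, and we correct three details of the published statement.

## 1 Introduction

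Few nonconvex losses in deep learning have a Hessian spectrum that is known at a spurious minimum. One example is

$$
\mathcal L(W)=\tfrac12\,\mathbb E_{x\sim\mathcal N(0,I_d)}\big(\mathbf 1^\top\phi(Wx)-\mathbf 1^\top\phi(Vx)\big)^2,\qquad W\in M(k,d),
$$

where $\phi(z)=\max\{0,z\}$ and $V$ has orthonormal rows. By rotation invariance we take $V=I_k$, padded with zero columns if $d>k$.

The proof in [1] imports fractional power series for the minima from [2]. It substitutes them into formulas for 26 kinds of Hessian entries, and assembles the results into $5\times5$ matrices using the representation theory of $S_k$.

We start instead from $\phi(z)=\frac12z+\frac12|z|$. Reversing a neuron changes only the linear part of the network. This change can be undone by adjusting the weights by $O(1/k)$ each. The three families arise in this way, and the shift of their bulk eigenvalues is the angle through which a typical neuron has to tilt, divided by $2\pi$.

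Section 2 states the results. Section 3 presents the method and applies it to the global minimum. Section 4 constructs the spurious minima and computes their spectra. The appendix contains three supplementary arguments.

## 2 Main results and related work

Throughout,

$$
c=\frac1{2\pi},\qquad \mu=\frac14-c,\qquad \kappa=2c+\frac{c^2}{\mu}\approx0.5971,\qquad \varepsilon=k^{-1/2}.
$$

Permutations act on $M(k,k)$ by permuting rows and columns simultaneously, and $\mathcal L$ is invariant under this action. Our first statement is a precise form of the informal Theorem 1 of [1].

**Theorem 1.** *Let $d=k=n+q$. Suppose $W$ has nonzero rows and is fixed by $S_n\times S_q$. Then $\nabla^2\mathcal L(W)$ has at most $22$ distinct eigenvalues, and at most $7,12,19,21$ when $q=0,1,2,3$. For fixed $q$, two of them have total multiplicity $k^2-O(k)$.*

**The three families.** Let $S=\operatorname{diag}(s_1,\dots,s_k)=\operatorname{diag}(s,\dots,s,s')$. Take $(s,s')=(-1,-1)$ for type A, $(-1,1)$ for type I and $(1,-1)$ for type II. Define

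$$
W^0_{ij}=S_{ij}+(1-s_j)/k ,
$$

so that $W^0$ has the same column sums as $V$.

With neurons written as rows, the critical points of [1, 2] are fixed by $S_{k-1}$. They agree with $W^0$ entrywise to $O(k^{-2})$ in the first $k-1$ rows, and to $O(k^{-1})$ in the last. We use this only to identify them. Proposition 4 proves existence afresh, together with uniqueness in a larger region.

The main theorem is Theorem 2 of [1], including its continuation in Appendix A there.

**Theorem 2.**

1. *Let $d=k\ge4$. At $W=V$ the loss is $0$ and the Hessian has exactly six distinct eigenvalues, all positive:*
   - *$\frac14-c$, of multiplicity $\frac{k(k-1)}2$, and $\frac14+c$, of multiplicity $\frac{k(k-3)}2$;*
   - *$\frac14+O(k^{-1})$ and $\frac{k+1}4+O(k^{-1})$, each of multiplicity $k-1$;*
   - *$\frac{k+1}4+\kappa+O(k^{-1})$ and $ck+\frac14-\kappa+O(k^{-1})$, both simple.*

2. *There is $k_0$ such that, for $d=k\ge k_0$, the critical points of types A, I and II exist and are strict spurious local minima. Put $n=k$ for type A and $n=k-1$ otherwise. Put $\beta=2/\sqrt k$ for types A and I, and $\beta=2/k$ for type II. The Hessian has exactly $7$ distinct eigenvalues for type A and exactly $12$ for types I and II, all positive.*

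   *(a) The eigenvalues $\frac14\mp c-c\beta+O(\varepsilon\beta)$ have multiplicities $\frac{(n-1)(n-2)}2$ and $\frac{n(n-3)}2$ respectively.*

   *(b) The eigenvalues $\frac{k+1}4-c\beta+O(k^{-1})$, $\frac14+O(\varepsilon)$ and $\frac14-c+O(\varepsilon)$ have multiplicity $n-1$. Types I and II have two more of this multiplicity, $\frac14\pm c+O(\varepsilon)$.*

   *(c) The eigenvalues $\frac{k+1}4+\kappa+O(\beta)$ and $ck+\frac14-\kappa+O(\beta)$ are simple. Types I and II have three more simple ones: $\frac{k+1}4+O(\beta)$, $\frac14+O(\varepsilon)$ and $\frac14-c+O(\varepsilon)$.*

   *(d) The loss is $\frac12-\frac1\pi+O(\varepsilon)$ for types A and I, and $(\frac12-\frac2{\pi^2})k^{-1}+O(k^{-3/2})$ for type II.*

3. *For $d>k$, padding with zeros preserves these minima and their eigenvalues, and adds positive eigenvalues of total multiplicity $(d-k)k$.*
   - *At $V$ they are $\frac14$ and $\frac{k+1}4$, of multiplicities $(d-k)(k-1)$ and $d-k$.*
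   - *At the spurious minima they are $\frac14-c\beta+O(k^{-1})$ and $\frac{k+1}4-c\beta+O(k^{-1})$, of multiplicities $(d-k)(n-1)$ and $d-k$. Types I and II have a third, $\frac14+O(\varepsilon)$, of multiplicity $d-k$.*

**Comparison with the published statement.** Three details of [1] need correction.

- The eigenvalue growing like $k/2\pi$ has the negative constant term $\frac14-\kappa\approx-0.3471$ at all four minima. The corresponding constants $c_2,c_4$ are printed as positive.
- For types I and II, the two simple eigenvalues growing like $k/4$ have different constant terms.
- For type I, the large eigenvalue in (b) contains the term $-1/(\pi\sqrt k)$.

The statement in [1] is printed for $k\ge6$. Its proof for the spurious families rests on series valid for large $k$ and on asymptotic estimates, so it gives the range $k\ge k_0$, as ours does. For bounded $k$ the $O$-estimates assert nothing, and the block structure follows from Lemma 3 below.

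We do not prove existence, positivity or distinctness for the spurious families when $6\le k<k_0$. The evidence in [1] for that range is numerical, and [2] reports that type I needs $k\ge7$. Safran and Shamir [5] certify spurious minima for $6\le k\le20$ by computer.

**Related work.** The sequels [3, 4] treat trainable output weights and over-parameterization, again by power series and isotypic decompositions. The bound $\nabla^2\mathcal L(V)\succeq\mu$ appears in [6], and [14] studies the spectrum at $V$ for leaky ReLU. Huang, Loureiro and Sarao Mannelli [12] classify minima by the number of reversed neurons, describe how the other neurons compensate, and test stability numerically. Arjevani [13] develops the general view of a Hessian as a perturbation of a more symmetric one.

Several of our ingredients are known. Splitting the Hessian by symmetry is the idea of [1], and Lemma 3 is an elementary version of the decomposition used there. The passage from ReLU to the absolute value appears in [9]. The first two terms of (2) are the lowest Hermite terms of the loss [8]. Expansions about the teacher with a cubic angular remainder appear in [10].

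**Proof technique.** We write the Hessian as $P+B$, where $P$ is an explicit operator of rank $k+1$ and $B$ is bounded. One comparison with the Hessian at $V$, namely (8), gives convexity, hence existence, and locates all bounded eigenvalues. The large eigenvalues come from the range of $P$. The outside results used are the kernel formula of [7] and standard eigenvalue perturbation bounds.

## 3 The method: expanding about a signed identity

Until Appendix B we take $d=k$. Matrices carry the Frobenius norm, $J=\mathbf 1\mathbf 1^\top$, and $H[X]=\langle X,HX\rangle$. The symbol $\simeq$ means equality up to $O(k^{-3/2})$.

Write the rows of $W$ as $w_i=r_iu_i$ with $r_i>0$ and $|u_i|=1$. Let $U$ have rows $u_i$, and set

$$
m=W^\top\mathbf 1-\mathbf 1,\quad \rho=\sum_ir_i-k,\quad T=(t_{ij})=UU^\top-I,\quad \theta_i=\sum_jt_{ij}^2,\quad b_i=\sqrt{1-u_{ii}^2}.
$$

Thus $b_i$ is the sine of the tilt of neuron $i$, and $e_i=u_{ii}u_i+b_i\nu_i$ for a unit vector $\nu_i\perp u_i$. We split the rows of a direction $X$ as $x_i=a_iu_i+z_i$ with $z_i\perp u_i$, and let $Z$ have rows $z_i$.

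### 3.1 An identity for the loss

Put $\sigma(t)=\sqrt{1-t^2}$ and $h(t)=\sigma(t)-1+t\arcsin t=\frac12t^2+O(t^4)$. For $w=ru$ and $w'=r'u'$, let $F(w,w')=rr'h(t)$ with $t=u\cdot u'$. The arc-cosine kernel formula [7] reads

$$
\mathbb E\,\phi(w\cdot x)\phi(w'\cdot x)=\tfrac14\,w\cdot w'+c\,rr'+c\,F(w,w').
$$

We have $h'=\arcsin$, $h''=1/\sigma$ and $h-th'=\sigma-1$. The gradient of $F$, and its second derivative along $(au+z,\ a'u'+z')$, are therefore

$$
\begin{aligned}
\nabla_wF&=r'(\sigma-1)u+\arcsin(t)\,w',\\
D^2F&=(\sigma-1)\Big(2aa'+\frac{r'}r|z|^2+\frac r{r'}|z'|^2\Big)+2\arcsin(t)\,(au+z)\cdot(a'u'+z')+\frac{rr'\dot t^2}\sigma,
\end{aligned}\tag{1}
$$

where $\dot t=z\cdot u'/r+z'\cdot u/r'$. Since $\dot t=O(\sigma)$, the last term extends continuously by $0$ to $t=\pm1$. So $\mathcal L$ is $C^2$ wherever no row vanishes, as is also shown in [6].

**Lemma 1.** *For any diagonal sign matrix $S$,*

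$$
\mathcal L(W)=\tfrac18|m|^2+\tfrac c2\rho^2+\tfrac\mu2\|W-S\|^2+c\sum_{i<j}F(w_i,w_j)-c\sum_i\Psi_i(w_i),\tag{2}
$$

*where $\Psi_i(w)=\sum_jF(w,e_j)-h(1)\,s_i\,w\cdot e_i$.*

*Proof.* Expand the square in $\mathcal L$. The first two terms of the kernel give the first two terms of (2). The terms $F(w_i,w_i)$ and $F(e_i,e_i)$ give $\frac12ch(1)(\|W\|^2+k)$. Finally, $ch(1)=\mu$ and $\|W\|^2+k=\|W-S\|^2+2\sum_is_iw_{ii}$. ∎

Say that $W$ is *near* $S$ if, for all $i\ne j$,

$$
w_{ij},\ t_{ij}=O(k^{-1}),\qquad w_{ii}-s_i,\ \rho,\ \|T\|=O(\varepsilon).
$$

In that case $r_i=1+O(\varepsilon)$, $b_i=O(\varepsilon)$ and $\theta_i=O(k^{-1})$.

**Lemma 2.** *If $W$ is near $S$, then*

$$
\mathcal L(W)=\tfrac18|m|^2+\tfrac c2\rho^2+\tfrac\mu2\|W-S\|^2+\tfrac c4\|T\|^2+O\Big(k^{-3/2}+\sum_ib_i^3\Big),\tag{3}
$$

$$
\partial\mathcal L/\partial w_{ij}\simeq\tfrac14m_j+c\big(\rho-\tfrac12\theta_i\big)u_{ij}+\mu(W-S)_{ij}+c(TW)_{ij}.\tag{4}
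$$

*The Hessian is $H=P+B$, where $P[X]=\frac14|X^\top\mathbf 1|^2+c\langle U,X\rangle^2$ and, for $\|X\|=O(1)$,*

$$
B[X]\simeq\mu\|X\|^2+c\,\Gamma(X)+c\langle X,TX\rangle-c\sum_i\big(\alpha_i|z_i|^2+\alpha_i'(\nu_i\cdot x_i)^2\big).\tag{5}
$$

*Here*

$$
\Gamma(X)=\sum_{i<j}r_ir_j\Big(\frac{z_i\cdot u_j}{r_i}+\frac{z_j\cdot u_i}{r_j}\Big)^2,
$$

*and the numbers $\alpha_i,\alpha_i'$ do not depend on $X$. They satisfy $r_i\alpha_i=b_i-\rho+O(b_i^2+\theta_i)$ and $r_i\alpha_i'=b_i-b_i^2$.*

*Proof.* Write $s_iu_{ii}=\cos\omega$ and $b_i=\sin\omega$. Then

$$
\Psi_i(w_i)/r_i=\sin\omega-\omega\cos\omega-(1-\cos\omega)+\tfrac12\sin^2\omega+O(\omega^4)=O(b_i^3),
$$

and (3) follows from (2).

Let $\chi_i=\sum_j(\sigma(u_{ij})-1)=b_i-1+O(b_i^2)$. For $j\ne i$, the $j$th coordinate of $\nabla\Psi_i$ is $\chi_iu_{ij}+\arcsin u_{ij}\simeq0$. Euler's identity gives $w_i\cdot\nabla\Psi_i=\Psi_i\simeq0$, so the $i$th coordinate is also $\simeq0$. Differentiating the other terms of (2) by (1) gives (4).

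The second derivative of the first three terms of (2) is $P[X]+\mu\|X\|^2+c\rho\sum_i|z_i|^2/r_i$. The matrices $(\sigma(t_{ij})-1)$ and $(\arcsin t_{ij}-t_{ij})$ have norm $O(k^{-3/2})$, and $\Gamma(X)=O(\|Z\|^2)$. Hence (1) gives

$$
D^2\sum_{i<j}F(w_i,w_j)\simeq\Gamma(X)+\langle X,TX\rangle+\sum_i\frac{|z_i|^2}{r_i}\sum_{j\ne i}r_j(\sigma(t_{ij})-1).
$$

Since $z_{ii}=b_i\,\nu_i\cdot x_i$, it also gives

$$
r_iD^2\Psi_i=\chi_i|z_i|^2+\sum_j\frac{z_{ij}^2}{\sigma(u_{ij})}=(1+\chi_i)|z_i|^2+(b_i-b_i^2)(\nu_i\cdot x_i)^2+O(k^{-2})|z_i|^2.
$$

This proves (5), with $r_i\alpha_i=1+\chi_i-\rho-\sum_{j\ne i}r_j(\sigma(t_{ij})-1)$. ∎

At $W=S=I$ we have $T=0$, $\alpha_i=\alpha_i'=0$, and no error terms. Therefore

$$
P_I[Y]=\tfrac14|Y^\top\mathbf 1|^2+c(\operatorname{tr}Y)^2,\qquad B_I[Y]=\mu\|Y\|^2+c\sum_{i<j}(Y_{ij}+Y_{ji})^2.\tag{6}
$$

As operators, with $\operatorname{diag}Y$ the diagonal part of $Y$,

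$$
P_IY=\tfrac14JY+c(\operatorname{tr}Y)I,\qquad B_IY=\tfrac14Y+cY^\top-2c\operatorname{diag}Y.\tag{7}
$$

**Corollary (comparison).** *If $W$ is near $S$ and $Y=XU^\top$, then*

$$
\|X\|^2=(1+O(\varepsilon))\|Y\|^2,\quad P[X]=(1+O(\varepsilon))P_I[Y],\quad B[X]=(1+O(\varepsilon))B_I[Y].\tag{8}
$$

*In particular, $H\succeq P+\mu/2$ for large $k$.*

*Proof.* The singular values of $U$ are $1+O(\varepsilon)$. Also $Y^\top\mathbf 1=UX^\top\mathbf 1$ and $\operatorname{tr}Y=\langle U,X\rangle$. This gives the first two claims. Since $z_i\cdot u_j=Y_{ij}-a_it_{ij}$ for $i\ne j$, formulas (5) and (6) give $B[X]=B_I[Y]+O(\varepsilon)\|Y\|^2$. The third claim follows because $B_I\succeq\mu$. ∎

### 3.2 Invariant subspaces

Let $G=S_n\times S_{k-n}$, with index classes $\mathcal I=\{1,\dots,n\}$ and $\mathcal J=\{n+1,\dots,k\}$. Define three kinds of subspace.

- $\mathcal T$ consists of the $G$-fixed matrices.
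- For a unit vector $y$ with zero sum, supported on one class, $\mathcal S(y)$ is the span of $\operatorname{diag}y$, $y\mathbf 1_{\mathcal I}^\top$, $\mathbf 1_{\mathcal I}y^\top$, $y\mathbf 1_{\mathcal J}^\top$ and $\mathbf 1_{\mathcal J}y^\top$.
- $\mathcal Z$ consists of the matrices with zero diagonal whose four blocks all have zero row and column sums.

**Lemma 3.** *Let $H$ be self-adjoint and commute with $G$. Let $y$ run through an orthonormal basis of the zero-sum vectors on each class. Then*

$$
M(k,k)=\mathcal T\oplus\bigoplus_y\mathcal S(y)\oplus\mathcal Z
$$

*is an orthogonal $H$-invariant decomposition. The spectrum on $\mathcal S(y)$ depends only on the class of $y$. On $\mathcal Z$, the form $H[X]$ is a linear combination of the forms $\|X_{\mathcal A\mathcal B}\|^2$ and $\operatorname{tr}(X_{\mathcal A\mathcal B}X_{\mathcal B\mathcal A})$, where $\mathcal A,\mathcal B\in\{\mathcal I,\mathcal J\}$.*

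Appendix A proves this lemma and deduces Theorem 1. For Theorem 2 we need only $n=k$ and $n=k-1$, and we add a subscript $n$ when necessary. The dimensions of $\mathcal T$ and $\mathcal S(y)$ are then $2$ and $3$, or $5$ and $5$. Moreover, $H$ is scalar on the skew part $\mathcal Z^-$ and on the symmetric part $\mathcal Z^+$ of $\mathcal Z$. Their dimensions are $\frac{(n-1)(n-2)}2$ and $\frac{n(n-3)}2$.

**Fact 1** ([11]). *Suppose the spectra of the symmetric matrices $A_1,A_2$ are at distance at least $g>0$. Then the ordered eigenvalues of $\begin{pmatrix}A_1&E\\E^\top&A_2\end{pmatrix}$ and of $A_1\oplus A_2$ differ by at most $\|E\|_{\rm op}^2/g$.*

### 3.3 The spectrum at $W=V$

By (7), $H_I=\frac14\pm c$ on $\mathcal Z_k^\pm$. On $\mathcal S_k(y)$, put $D=\operatorname{diag}y$, $R=y\mathbf 1^\top$ and $C=\mathbf 1y^\top$. Then

$$
H_ID=\mu D+\tfrac14C,\qquad H_IR=\tfrac14R+cC-2cD,\qquad H_IC=\tfrac{k+1}4C+cR-2cD.
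$$

So $kD+R-C$ is an eigenvector with eigenvalue $\mu$. Working modulo this vector, the other two eigenvalues solve

$$
\big(\lambda-\tfrac14\big)\big(\lambda-\tfrac{k+1}4\big)=-c\big(\tfrac12-c\big).\tag{9}
$$

On $\mathcal T_k$ we have $H_II=(ck+\mu)I+\frac14J$ and $H_IJ=c(k-2)I+(\frac{k+1}4+c)J$. The eigenvalues there solve

$$
(\lambda-ck-\mu)\big(\lambda-\tfrac{k+1}4-c\big)=\tfrac14c(k-2).\tag{10}
$$

The stated asymptotics follow, because $c/(4\mu)=\kappa-c$.

Checking signs at the endpoints places the roots of (9) in $(\frac14,\frac14+c)$ and $(\frac{k+1}4-c,\frac{k+1}4)$. It places those of (10) in $(\frac14+c,ck+\mu)$ and $(\frac{k+1}4+c,\infty)$. These intervals are disjoint and avoid $\frac14\pm c$, which proves part 1.

We also record how this spectrum is distributed when $n=k-1$. Let $v$ be the unit vector along $e_k-\mathbf 1/k$. Then $\mathcal T_{k-1}=\mathcal T_k\oplus\mathcal S_k(v)$ carries $\mu$ and the four roots of (9) and (10). Since $\mathcal Z_{k-1}^\pm\subset\mathcal Z_k^\pm$, subtracting multiplicities shows that $\mathcal S_{k-1}(y)$ carries $\mu,\mu,\frac14+c$ and the two roots of (9).

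## 4 The Hessian spectrum at spurious minima

### 4.1 Existence

For $X\in\mathcal T_{k-1}$ define the norm

$$
N(X)=\max\big(k^2|X_{12}|,\ k^{3/2}|X_{11}|,\ k^{3/2}|X_{1k}|,\ k|X_{k1}|,\ k^{1/2}|X_{kk}|\big).
$$

**Proposition 4.** *For each type, every large enough constant $K$ and all $k\ge k_0(K)$, the box $\{W^0+X:N(X)\le K\}$ contains exactly one critical point of $\mathcal L$. Its Hessian is positive definite. For type A it is fixed by $S_k$.*

*Proof.* In the box, $|w_1|^2\simeq1$, $w_1\cdot w_k=O(k^{-1})$, and

$$
w_1\cdot w_2=w_{12}\big(2w_{11}+(k-3)w_{12}\big)+w_{1k}^2=O(k^{-2}).
$$

Indeed, $w_{12}=O(k^{-2})$ if $s=1$, and both factors are $O(k^{-1})$ if $s=-1$. Writing $t=t_{1k}$ from now on, we get

$$
r_1\simeq1,\qquad t_{12}=O(k^{-2}),\qquad t=O(k^{-1}).\tag{11}
$$

So every point of the box is near $S$, and $H\succeq P+\mu/2$ there.

Suppose $X\in\mathcal T_{k-1}$ and $H[X]\le1/k$ at some point of the box. Then $\|X\|$, $|X^\top\mathbf 1|$ and $\langle U,X\rangle$ are all $O(\varepsilon)$.

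- The first bound gives $X_{kk}=O(\varepsilon)$ and $X_{11},X_{k1}=O(k^{-1})$.
- The second gives $X_{11}+(k-2)X_{12}+X_{k1}=O(k^{-1})$ and $(k-1)X_{1k}+X_{kk}=O(\varepsilon)$. Hence $X_{12}=O(k^{-2})$ and $X_{1k}=O(k^{-3/2})$.
- The third then gives $X_{11}=O(k^{-3/2})$.

Once $k\ge k_0(K)$, these constants do not depend on $K$. Thus $H[X]\ge c_0N(X)^2/k$ throughout the box, for an absolute constant $c_0>0$.

At $W^0$ we have $m=0$, $r_1=1+O(k^{-2})$ and $r_k=1+O(k^{-1})$. By (4), every entry of the gradient there is $O(k^{-1})$. Since $\sum_{i,j}|X_{ij}|\le5N(X)$, Taylor's formula gives

$$
\mathcal L(W^0+X)-\mathcal L(W^0)\ge\big(\tfrac12c_0N(X)^2-C_0N(X)\big)/k
$$

in the box, with $C_0$ absolute. For $K>2C_0/c_0$, the minimum over the box is therefore interior.

The gradient at an invariant point is invariant, so this minimum is a critical point in all of $M(k,k)$. It is unique by strict convexity. For type A, the same argument inside $\mathcal T_k$ produces a critical point, which must be the same one. ∎

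### 4.2 The weights and the loss

Let $W=W^0+X$ be this critical point, and put $\ell_j=\frac14m_j+\mu(1-s_j)/k$. By (11), the entries $(2,1)$, $(1,1)$, $(k,1)$, $(1,k)$ and $(k,k)$ of (4) read

$$
\ell_1\simeq0,\qquad \ell_1+c\rho u_{11}\simeq0,\qquad \ell_1+\mu X_{k1}+ct\simeq0,
$$

$$
\ell_k+cs't\simeq0,\qquad \ell_k+\mu X_{kk}+c(1-s')t-\tfrac c2s'kt^2\simeq0.
$$

Also $t\simeq w_1\cdot w_k\simeq X_{k1}+(s'-s)/k$. Hence

$$
\rho\simeq0,\qquad t\simeq4\mu(s'-s)/k,\qquad \mu X_{kk}\simeq c(2s'-1)t+\tfrac c2s'kt^2.
$$

Together with $r_k\simeq|w_{kk}|+\frac k2w_{k1}^2$, this gives the following values, each up to $O(\varepsilon)$.

| Type | $kt$ | $kw_{k1}$ | $k(r_k-1)$ |
|---|---|---|---|
| A | $0$ | $2$ | $0$ |
| I | $2-4/\pi$ | $2-4/\pi$ | $2$ |
| II | $4/\pi-2$ | $4/\pi$ | $-2-8/\pi$ |

Put $b=b_1$. From the entries of $W$ and Lemma 2,

$$
b\simeq\beta,\qquad b_k\simeq\sqrt k\,w_{k1},\qquad \alpha_1=\beta+O(\varepsilon\beta),\qquad \alpha_i,\alpha_i'=b_i+O(k^{-1}).\tag{12}
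$$

Now apply (3). In all cases $m_j=O(k^{-1})$. For types A and I, $\|W-S\|^2=4+O(k^{-1})$ and $\sum_ib_i^3=O(\varepsilon)$, so $\mathcal L=2\mu+O(\varepsilon)$. For type II, $m_1\simeq0$ and $\sum_ib_i^3\simeq0$, so

$$
k\mathcal L=\frac\mu2\Big(4+\frac{16}{\pi^2}\Big)+\frac c2\Big(2-\frac4\pi\Big)^2+O(\varepsilon)=\frac12-\frac2{\pi^2}+O(\varepsilon).
$$

This proves (d). In particular, the minima are spurious.

### 4.3 The eigenvalues

**Bounded eigenvalues.** The map $X\mapsto XU^\top$ preserves $\mathcal T$ and each $\mathcal S(y)$. By (8) and the min–max principle, the eigenvalues of $H$ on each of these spaces are those of $H_I$, multiplied by $1+O(\varepsilon)$. Section 3.3 now gives all the bounded eigenvalues in (b) and (c).

**The bulk.** On zero-sum vectors supported on $\{1,\dots,n\}$, the matrix $U$ acts as the scalar $\delta=u_{11}-u_{12}$, and $\delta^2=\frac12|u_1-u_2|^2=1-t_{12}$. For a unit $X\in\mathcal Z^\pm$ it follows that

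$$
PX=0,\qquad z_i=x_i,\qquad \nu_i\cdot x_i=0,\qquad TX=-t_{12}X,\qquad \Gamma(X)=\delta^2(1\pm1).
$$

By (5), $H[X]\simeq\frac14\pm c-c\alpha_1$. With (12), this is (a).

**Large eigenvalues.** Put $f=\varepsilon\mathbf 1$. The range of $P$ is spanned by $U$ and the matrices $C_g=fg^\top$. The nonzero eigenvalues of $P$ have order $k$, because $\|U\|^2=k$ while the projection of $U$ on the matrices $C_g$ has norm $O(1)$. As $B$ is bounded, Fact 1 lets us compress $H$ to the range of $P$ in each block, at a cost of $O(k^{-1})$.

Take a unit vector $g$ and put $p=Ug$. For $X=C_g$ we have $|z_i|^2=(1-p_i^2)/k$, and $z_i\cdot u_j=\varepsilon(p_j-t_{ij}p_i)$ for $i\ne j$. Hence $\Gamma(C_g)=\frac1k\sum_{i<j}(p_i+p_j)^2+O(k^{-1})$. Also $\mathbf 1^\top T\mathbf 1=O(1)$. So (5) becomes

$$
B[C_g]=\mu+c|p|^2+c(f\cdot p)^2-cb-\frac ck\sum_i\alpha_i'(\nu_i\cdot g)^2+O(k^{-1}).\tag{13}
$$

The term containing the sum is always $O(\beta)$. For $g=y$ it is $\simeq0$, since $\nu_i$ is fixed by the stabilizer of $i$ and so $|\nu_i\cdot y|\le2|y_i|$.

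On $\mathcal S(y)$ the range of $P$ is spanned by $C_y$. There $H[C_y]=\frac{k+1}4-c\beta+O(k^{-1})$, which completes (b).

On $\mathcal T$, let $g_0$ be the unit vector along $U^\top\mathbf 1$. If $n=k-1$, complete it to an orthonormal basis $g_0,g_1$ of $\operatorname{span}(\mathbf 1,e_k)$. Then $f\cdot Ug_1=0$. Because $\mathbf 1^\top T\mathbf 1$ and $|T\mathbf 1|$ are $O(1)$, both $\gamma=f\cdot Ug_0$ and $|Ug_0|$ equal $1+O(k^{-1})$. So does $|Ug_1|$, since $|Ug_0|^2+|Ug_1|^2=k-(k-2)\delta^2$.

Set $E=(U-\gamma C_{g_0})/\sqrt{k-\gamma^2}$. Then $C_{g_1},C_{g_0},E$ is an orthonormal basis of the range of $P$ on $\mathcal T$. In this basis,

$$
P=\operatorname{diag}\big(\tfrac k4,\tfrac k4,0\big)+c\,\xi\xi^\top,\qquad \xi=\big(0,\gamma,\sqrt{k-\gamma^2}\big)^\top.
$$

For $X=E$ we have $\|Z\|=O(\varepsilon)$ and $\|TE\|=O(k^{-1})$. Thus $BE=\mu E+O(\varepsilon)$ and $B[E]=\mu+O(k^{-1})$. Polarizing (13) gives the remaining entries, and the compression of $H$ is

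$$
\begin{pmatrix}
\frac{k+1}4+O(\beta)&O(\varepsilon)&O(\varepsilon)\\
O(\varepsilon)&\frac{k+1}4+2c+O(\beta)&c\sqrt k+O(\varepsilon)\\
O(\varepsilon)&c\sqrt k+O(\varepsilon)&ck+\frac14-2c+O(k^{-1})
\end{pmatrix}.
$$

For type A the first row and column are absent.

The diagonal entries of the lower $2\times2$ block differ by $\mu k+O(1)$. Its eigenvalues are therefore obtained by moving each of them outward by $c^2/\mu+O(k^{-1})$. This gives $\frac{k+1}4+\kappa+O(\beta)$ and $ck+\frac14-\kappa+O(\beta)$.

Both values are at distance at least $\kappa/2$ from the top left entry. By Fact 1, the remaining off-diagonal entries contribute $O(k^{-1})$. This completes (c).

All the estimates and multiplicities in part 2 are now proved. Appendix B proves part 3, and Appendix C shows that no two eigenvalues listed in part 2 coincide.

## 5 Conclusion

The sign pattern $S$ enters (2) only through the centre of a quadratic term and through a remainder that is cubic in the tilts. This explains both why the three families exist and why their spectra are so close to that of the global minimum. The argument is asymptotic, and it does not locate the width at which each family first becomes stable.

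---

**Guide to the appendix.** Appendix A supplies the block decomposition, and Appendix B treats $d>k$. Appendix C sharpens "at most" to "exactly" in the counts 7 and 12. The proof in [1] does not carry out this last step, and nothing else here depends on it.

## A Proofs of Lemma 3 and Theorem 1

The inner product of a generator of $\mathcal S(y)$ with a generator of $\mathcal S(y')$ is $y\cdot y'$ times a constant. The constant depends only on which generators and classes are involved. All generators are orthogonal to $\mathcal T$. Together with $\mathcal T$ they span the same space as the matrices $e_ie_i^\top$, $e_i\mathbf 1_{\mathcal A}^\top$ and $\mathbf 1_{\mathcal A}e_i^\top$, whose orthogonal complement is $\mathcal Z$. This gives the decomposition.

Clearly $H$ preserves $\mathcal T$. For $y$ supported on $\mathcal I$, write the generators as $\Phi_a(y)$, with $\Phi_a$ linear and equivariant. The matrix $H\Phi_a(e_1)$ is fixed by the stabilizer of $1$. Off row and column $1$ it therefore agrees with some $M_a\in\mathcal T$, and

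$$
H\Phi_a(e_1)=M_a+\sum_{a'}\gamma_{aa'}\Phi_{a'}(e_1).
$$

By equivariance the same holds for every $e_i$ with $i\in\mathcal I$. Summing against $y_i$ removes $M_a$. So $H$ preserves $\mathcal S(y)$, and its spectrum there does not depend on $y$. The class $\mathcal J$ is treated in the same way. By self-adjointness, $H$ also preserves $\mathcal Z$.

The coefficient of $X_{ij}X_{i'j'}$ in $H[X]$ depends only on the classes of the four indices and on which of them coincide. By inclusion–exclusion, $H[X]$ is a combination of sums in which some indices are identified and the resulting indices range freely over given classes. On $\mathcal Z$, such a sum vanishes if $i=j$, if $i'=j'$, or if some index occurs only once. Only $(i',j')=(i,j)$ and $(i',j')=(j,i)$ remain. This proves Lemma 3.

It follows that $\mathcal Z$ carries at most six eigenvalues: two for each diagonal block and two for the pair of off-diagonal blocks. The total is at most $6+5+5+6=22$. For $q=0,1,2,3$ the counts are $2+3+2$, $5+5+2$, $6+5+4+4$ and $6+5+5+5$. The two eigenvalues from the $\mathcal I\times\mathcal I$ block of $\mathcal Z$ have total multiplicity at least $n^2-3n+1$. This proves Theorem 1. ∎

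## B Extension to $d>k$

Pad $W$, $V$ and $S$ with zero columns. Identity (2) still holds, with $m=\sum_i(w_i-e_i)$.

Changing the sign of an added column preserves $\mathcal L$ and fixes $W$. So $W$ remains critical, and the new Hessian is the direct sum of $H$ and $d-k$ copies of a $k\times k$ matrix $M$. For a direction supported on an added column, all $a_i$ and all $\dot t$ in (1) vanish. With $\arcsin$ applied entrywise, this gives

$$
M=\tfrac14J+\mu I+c\arcsin T+c\operatorname{diag}(r_i^{-1}-\alpha_i).
$$

At $V$ this equals $\frac14(I+J)$. At a spurious minimum it equals $\frac14(I+J)+cT-c\operatorname{diag}(b_i)$, up to $O(k^{-1})$ in operator norm.

The matrix $M$ commutes with $S_n$. On zero-sum vectors supported on $\{1,\dots,n\}$ it is therefore a scalar, namely $\frac14-cb+O(k^{-1})$. The complement has basis $f$, together with $v$ if $n=k-1$. The diagonal entries there are $\frac{k+1}4-cb$ and $\frac14-cb_k$, up to $O(k^{-1})$, and the off-diagonal entry is $O(\varepsilon)$. Fact 1 now gives part 3. ∎

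## C The listed eigenvalues are distinct

Coincidences are possible only within the clusters at $\mu$, $\frac14$, $\frac14+c$ and $\frac{k+1}4$. We separate each cluster with test vectors.

We use the following consequence of Weyl's inequality and Fact 1. Suppose $\|(H-\lambda)X\|\le\eta\|X\|$ on a $j$-dimensional subspace of a block, and call $\eta$ the *residual*. Suppose all but $j$ eigenvalues of the block are at distance at least $g\ge4\eta$ from $\lambda$. Then the remaining $j$ are within $2\eta^2/g$ of the eigenvalues of the compression to that subspace.

Let $y$ be a unit zero-sum vector with $y_k=0$, and let $p$ stand for either $y$ or $v$. By (11),

$$
Tx\simeq t\,x_k(\mathbf 1-2e_k)\qquad\text{for unit vectors }x\perp\mathbf 1.\tag{14}
$$

For $x\in\{y,v,f\}$ we have $x^\top Tx=O(k^{-1})$, and so $|U^{-1}x|^2=x^\top(I+T)^{-1}x=1+O(k^{-1})$.

**Step 1: diagonal test vectors.** Put $\tau=0$ if $p=y$ and $\tau=t$ if $p=v$. Let $X=YU^{-\top}$, where

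$$
Y=\operatorname{diag}p+\tfrac1k(p\mathbf 1^\top-\mathbf 1p^\top)+\tau p\mathbf 1^\top.
$$

The matrix $Y$ has zero trace and zero column sums, so $PX=0$. For $i\ne j$,

$$
z_i\cdot u_j=(p_i-p_j)/k+p_i\big(\tau-(1+\tau)t_{ij}\big).
$$

The first terms form a skew matrix of norm $O(\varepsilon)$. By (11), the second terms form a matrix of norm $O(k^{-1})$. Hence $\|Z\|=O(\varepsilon)$, $\Gamma(X)=O(k^{-2})$, $\|X\|^2=1+O(k^{-1})$ and $|x_k|^2=p_k^2+O(k^{-1})$.

Apply (14) to the columns of $X$ and use (5). This gives

$$
HX=\mu X+ct\,\mathbf 1x_k^\top+O(k^{-1}),\qquad H[X]\simeq\mu\|X\|^2-2ctp_k^2.
$$

The matrix $X'=\frac{4ct}k\mathbf 1x_k^\top$ has norm $O(k^{-3/2})$, and $HX'=ct\,\mathbf 1x_k^\top+O(k^{-1})$. So $D_p=X-X'$ has residual $O(k^{-1})$ at $\mu$, and its Rayleigh quotient is $\simeq\mu-2ctp_k^2$.

For type A, this shows that $\mathcal S(y)$ has an eigenvalue $\mu+O(k^{-1})$. It differs from the bulk eigenvalue $\mu-2c\varepsilon+O(k^{-1})$, which settles type A. From now on the type is I or II. By (12) and the table, $|b-b_k|$ has exact order $\varepsilon$ and $|t|$ has exact order $k^{-1}$.

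**Step 2: the bounded clusters.** Let $R_p$, $\widehat C_p$ and $A_\pm$ be the unit matrices along $YU^{-\top}$ for

$$
Y=pf^\top,\qquad Y=fp^\top,\qquad Y=(yv^\top\pm vy^\top)/\sqrt2
$$

respectively. Then $PR_p=PA_\pm=0$ and $P\widehat C_p=\frac k4\widehat C_p$. Each $Y$ has diagonal of norm $O(\varepsilon)$. By (7) and (8), up to $O(\varepsilon)$,

$$
BA_\pm=(\tfrac14\pm c)A_\pm,\qquad BR_p=\tfrac14R_p+c\widehat C_p,\qquad B\widehat C_p=\tfrac14\widehat C_p+cR_p.
$$

So $A_\pm$, $R_p-\frac{4c}k\widehat C_p$ and $\widehat C_p+\frac{4c}kR_p$ have residual $O(\varepsilon)$ at $\frac14\pm c$, $\frac14$ and $\frac{k+1}4$ respectively. The Rayleigh quotients of the last two are $H[R_p]+O(k^{-1})$ and $H[\widehat C_p]+4c^2/k+O(k^{-3/2})$.

Each $b_i$ is either $O(k^{-1})$ or of exact order $\varepsilon$. In the second case all coordinates of $\nu_i$ are $O(\varepsilon)$ and at least $k-2$ of them are equal, so $\nu_i=\pm f+O(\varepsilon)$. Also $Uf=f+O(\varepsilon)$. For $X=R_p$ or $A_\pm$, with $Y_i$ the rows of the corresponding $Y$, formula (5) therefore reads

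$$
H[X]=\mu+\tfrac c2\|Y+Y^\top\|^2-c\sum_ib_i\big(|Y_i|^2+(f\cdot Y_i)^2\big)+O(k^{-1}).
$$

Up to $O(k^{-1})$, this gives

$$
H[R_y]=\tfrac14-2cb,\qquad H[R_v]=\tfrac14-2cb_k,\qquad H[A_\pm]=\tfrac14\pm c-\tfrac c2(b+b_k).
$$

The eigenvalues near $\frac14$ and $\frac14+c$ are isolated in their blocks, so they equal these values up to $O(k^{-1})$. Thus the two near $\frac14$ differ from each other, and the one near $\frac14+c$ differs from the bulk.

Near $\mu$, the block $\mathcal S(y)$ has two eigenvalues. The vectors $D_y$ and $A_-$ are orthogonal up to $O(\varepsilon)$. The compression of $H-\mu$ to their span is $\operatorname{diag}(0,-\frac c2(b+b_k))+O(k^{-1})$, which gives both eigenvalues up to $O(k^{-1})$.

Their gap has order $\varepsilon$, so Step 1 improves the first of them to $\mu+O(k^{-3/2})$. Step 1 also gives the eigenvalue of $\mathcal T$ near $\mu$. Including the bulk, the four eigenvalues in this cluster differ from $\mu$ by

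$$
-c\beta+O(\varepsilon\beta),\qquad -\tfrac c2(b+b_k)+O(k^{-1}),\qquad O(k^{-3/2}),\qquad -2ct+O(k^{-3/2}).
$$

These are distinct. For type II, the first and last have the same order but opposite signs.

**Step 3: the cluster at $\frac{k+1}4$.** From the definition of $\Gamma$,

$$
|U^{-1}p|^2\,\Gamma(\widehat C_p)=\frac1k\sum_{i<j}r_ir_j\Big(\frac{p_j-t_{ij}p_i}{r_i}+\frac{p_i-t_{ij}p_j}{r_j}\Big)^2.
$$

A summand with $j<k$ equals $(1-t_{12})^2(p_i+p_j)^2$. A summand with $j=k$ equals $(p_i+p_k)^2+(r_k-1-2t)p_k^2+O(|p_i|/k+k^{-3/2})$. The right side is therefore $\simeq1-\frac2k+(r_k-1-2t)p_k^2$.

We have $|U^{-1}y|^2\simeq1$. Since $(I+T)^{-1}\succeq I-T$, (14) gives $|U^{-1}v|^2\ge1+2t+O(k^{-3/2})$.

In (5), the terms containing $\alpha_i'$ are $\simeq0$ for $p=y$ and nonpositive for $p=v$. The remaining terms other than $\Gamma$ are independent of $p$ up to $O(k^{-3/2})$. Hence

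$$
H[\widehat C_v]-H[\widehat C_y]\le c(r_k-1-4t)+O(k^{-3/2}).
$$

By the table, $k(r_k-1-4t)$ tends to $16/\pi-6$ for type I and to $6-24/\pi$ for type II. Both limits are negative. So if $q_p$ is the Rayleigh quotient of $\widehat C_p+\frac{4c}kR_p$, then $q_y-q_v$ is at least a positive multiple of $k^{-1}$.

The large eigenvalue of $\mathcal S(y)$ is the top one in its block, so it is at least $q_y$. On $\mathcal T$, let $\lambda$ be the eigenvalue near $\frac{k+1}4$, and let $\lambda'=ck+O(1)$ be the next one below it. Then $(H-\lambda)(H-\lambda')\succeq0$ on $\mathcal T$. Evaluating on the test vector gives

$$
(q_v-\lambda)(q_v-\lambda')+O(\varepsilon^2)\ge0.
$$

Thus $\lambda\le q_v+O(k^{-2})<q_y$. This separates the last pair and completes the proof of Theorem 2. ∎
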